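\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rk}{\operatorname{rank}}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On tensor rank and commuting extensions:\\ a short proof of the embedding theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koiran showed that any matrices $A_1,\ldots,A_p$ of size $n$ are the top-left corners of commuting diagonalizable matrices of size $\rk(T)+n$, where $T$ is the tensor with slices $A_1,\ldots,A_p$. We prove this theorem in a few lines, using only the definition of tensor rank and block multiplication. The larger matrices are obtained by conjugating diagonal matrices by a product of two block triangular matrices. The proof is valid over every field. It turns any given decomposition of $T$ into an embedding by an explicit formula with no division.
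\end{abstract}

\section{Introduction}

The link between tensor rank and commuting matrices goes back to Strassen~\cite{strassen83}. He proved that a complex tensor with three slices $I_n,A,B$ has rank at least $n+\frac12\rk(AB-BA)$, by placing $A$ and $B$ in the corners of two larger matrices which commute. Koiran~\cite{koiran20} proposed to extend this method to any number of slices, and was led to the following question.

\begin{problem} \label{pb:extension}
Let $A_1,\ldots,A_p$ be matrices of size $n$ over a field $K$. For which $N$ can one find pairwise commuting matrices $Z_1,\ldots,Z_p$ of size $N$, each diagonalizable over $K$, such that $A_k$ is the top-left block of $Z_k$ for every $k$?
\end{problem}

We call such a tuple a \emph{diagonalizable commuting extension} of size $N$. The subject of this note is the embedding theorem of~\cite{koiran20}, which is Theorem~2 of that paper.

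\begin{theorem}[Koiran] \label{th:embedding}
Let $K$ be a field, let $A_1,\ldots,A_p \in M_n(K)$, and let $T$ be the tensor with slices $A_1,\ldots,A_p$. The tuple $(A_1,\ldots,A_p)$ has a diagonalizable commuting extension of size $N$ for every $N \geq \rk(T)+n$.
\end{theorem}

Rank is taken over $K$. In~\cite{koiran20} the theorem is stated for subfields of $\mathbb{C}$, and it is also shown that every such extension has size at least $\rk(T)$. The least solution of Problem~\ref{pb:extension} therefore determines the rank up to an additive term $n$.

\subsection{Results and methods} \label{sec:results}

Our contribution is a direct proof of Theorem~\ref{th:embedding}. A decomposition of $T$ with $r$ terms amounts to a factorization $A_k=UD_kV$, where the $D_k$ are diagonal of size $r$. The extension is
\begin{equation} \label{eq:formula}
Z_k=\begin{pmatrix} U \\ I_r-VU \end{pmatrix} D_k \begin{pmatrix} V & I_r \end{pmatrix}.
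\end{equation}
It comes from one observation: \emph{the top-right block of an invertible matrix and the bottom-left block of its inverse can be prescribed independently.} We prescribe them to be $U$ and $V$, and conjugate $\diag(0,D_k)$ by the resulting matrix. No hypothesis on $U$ or $V$ is needed.

The formula also makes it easy to see which extra condition on the extension gives the rank exactly (Corollary~\ref{cor:exact}). The characterizations of rank and symmetric rank in~\cite{koiran20} are separate results, which we neither use nor reprove.

\subsection{Connection to earlier work} \label{sec:earlier}

The original proof~\cite[Section~6.3]{koiran20} has three steps.
\begin{enumerate}
\item An identity slice and $n$ further rank-one terms are adjoined to $T$, so that the enlarged factor matrices satisfy $U'V'=I_n$.
\item A completion lemma going back to Strassen~\cite[Lemma~32]{koiran20} extends $U'$ and $V'$ to mutually inverse square matrices. Its proof chooses a basis of $\ker U'$ and uses the fact that this kernel is complementary to the image of $V'$.
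\item Commutativity and diagonalizability are deduced from a characterization of tensor rank, which rests on a criterion for simultaneous diagonalization by equivalence~\cite[Theorems~29--31]{koiran20}.
\end{enumerate}
The third step is easily shortened, and the substance lies in the first two. The completion lemma also underlies the later work on tensor decomposition by commuting extensions: see~\cite[Lemma~14]{koiran25} and~\cite[Appendix~B]{kmw}.

The proof below uses none of these steps. It needs no auxiliary tensor, no choice of basis and no dimension argument. The extension it produces is one of those allowed by Koiran's construction (Remark~\ref{rem:comparison}), so the gain is that a closed form makes the intermediate results unnecessary.

The factorization $A_k=UD_kV$ is standard, and the idea of extending by conjugating diagonal matrices is that of~\cite{strassen83,koiran20}. Products of unipotent block triangular matrices are a classical tool, familiar from Whitehead's lemma~\cite{milnor71} and from the proof that $\det(I-UV)=\det(I-VU)$. Our matrix $P$ can also be viewed as an algebraic counterpart of Halmos's unitary dilation~\cite{halmos50}. We are not aware of an earlier use of this device for Theorem~\ref{th:embedding}.

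\subsection{Organization of the paper}

Section~\ref{sec:background} recalls the definition of tensor rank in matrix form. Theorem~\ref{th:embedding} is proved in Section~\ref{sec:proof}. Section~\ref{sec:exact} contains remarks and a corollary, none of which is needed for that proof.

\section{Background on tensor rank} \label{sec:background}

The tensor $T \in K^{n\times n\times p}$ with slices $A_1,\ldots,A_p$ has entries $T_{abk}=(A_k)_{ab}$. By definition, $\rk(T)\leq r$ if there are vectors $u_i,v_i\in K^n$ and $w_i\in K^p$, possibly zero, such that
$$T=\sum_{i=1}^r u_i\otimes v_i\otimes w_i, \qquad\text{that is,}\qquad (A_k)_{ab}=\sum_{i=1}^r u_{ia}\,w_{ik}\,v_{ib}.$$
Let $U$ be the $n\times r$ matrix with columns $u_i$, let $V$ be the $r\times n$ matrix with rows $v_i^T$, and let $D_k=\diag(w_{1k},\ldots,w_{rk})$. The last equation then reads
\begin{equation} \label{eq:slices}
A_k=UD_kV \qquad (k=1,\ldots,p).
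\end{equation}

\section{From tensor decompositions to commuting extensions} \label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:embedding}]
Let $r=N-n$. Since $\rk(T)\leq r$, we can write $A_k=UD_kV$ as in~(\ref{eq:slices}). (If $r=0$, all the $A_k$ vanish and we take $Z_k=0$.) Define
$$P=\begin{pmatrix} I_n & 0\\ -V & I_r\end{pmatrix}\begin{pmatrix} I_n & U\\ 0 & I_r\end{pmatrix}
=\begin{pmatrix} I_n & U\\ -V & I_r-VU\end{pmatrix}.$$
Each factor is inverted by changing the sign of its off-diagonal block, so
$$P^{-1}=\begin{pmatrix} I_n & -U\\ 0 & I_r\end{pmatrix}\begin{pmatrix} I_n & 0\\ V & I_r\end{pmatrix}
=\begin{pmatrix} I_n-UV & -U\\ V & I_r\end{pmatrix}.$$
The matrices
$$Z_k=P\begin{pmatrix} 0 & 0\\ 0 & D_k\end{pmatrix}P^{-1}
=\begin{pmatrix} U \\ I_r-VU \end{pmatrix} D_k \begin{pmatrix} V & I_r \end{pmatrix}$$
have size $N$ and are all diagonalized by $P$, so they commute. The top-left block of $Z_k$ is $UD_kV=A_k$.
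\end{proof}

\section{From commuting extensions back to tensor rank} \label{sec:exact}

We first compare the two proofs, and then give the converse of our construction.

\begin{remark} \label{rem:comparison}
The top-left block of the identity $PP^{-1}=I_N$ reads $(I_n-UV)+UV=I_n$. This is a decomposition of the identity slice of the kind used in step~1 of Section~\ref{sec:earlier}. The remaining rows of $P$ and columns of $P^{-1}$ form a completion of the kind whose existence is proved in step~2.
\end{remark}

\begin{remark} \label{rem:rings}
The proof in Section~\ref{sec:proof} uses only ring operations, and $\det P=1$. Hence over any commutative ring $R$ with identity, a decomposition of $T$ with $r$ terms gives an extension of size $n+r$ which is simultaneously diagonalized by a matrix of $SL_{n+r}(R)$.

The completion lemma, in contrast, is false in this generality. A classical counterexample is the row $(x,y,z)$ over $\rr[x,y,z]/(x^2+y^2+z^2-1)$. Its product with its transpose is $1$. If it were the first row of an invertible matrix of size $3$, the second column of the inverse would be a continuous tangent vector field on the $2$-sphere with no zero, contradicting the hairy ball theorem.
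\end{remark}

The matrices $Z_k$ in~(\ref{eq:formula}) all vanish on the first $n$ columns of $P$. Adding this property as a requirement gives an exact characterization of rank. It is implicit in the proofs of~\cite[Theorems~33 and~34]{koiran20}, and the converse direction below follows the second of these.

\begin{corollary} \label{cor:exact}
Let $K$ be a field, let $T$ be the tensor with slices $A_1,\ldots,A_p\in M_n(K)$, and let $r\geq 0$ be an integer. Then $\rk(T)\leq r$ if and only if there are matrices $Z_1,\ldots,Z_p\in M_{n+r}(K)$ such that:
\begin{itemize}
\item[(i)] $(Z_1,\ldots,Z_p)$ is a diagonalizable commuting extension of $(A_1,\ldots,A_p)$.
\item[(ii)] The subspace $\ker Z_1\cap\cdots\cap\ker Z_p$ has dimension at least $n$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\rk(T)\leq r$, the matrices constructed in Section~\ref{sec:proof} satisfy~(i). They satisfy~(ii) because the first $n$ columns of $P$ are linearly independent.

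Conversely, assume (i) and (ii). Over any field, commuting diagonalizable matrices have a common basis of eigenvectors~\cite[Section~6.5]{hk71}. Let $a_1,\ldots,a_{n+r}$ be such a basis, with $Z_ka_i=w_{ik}a_i$, and let $b_1,\ldots,b_{n+r}$ be the dual basis, so that
$$Z_k=\sum_{i=1}^{n+r} w_{ik}\,a_ib_i^T .$$
The common kernel is spanned by those $a_i$ for which $w_i=(w_{i1},\ldots,w_{ip})$ is zero. By~(ii), at most $r$ of the $w_i$ are nonzero. Let $u_i$ and $v_i$ consist of the first $n$ coordinates of $a_i$ and $b_i$. Taking top-left blocks gives $T=\sum_i u_i\otimes v_i\otimes w_i$, and this sum has at most $r$ nonzero terms.
\end{proof}

\end{document}
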